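\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Coherent conditional strategies and the $\alpha$-core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conditional strategy specifies a player's action as a function of the others' actions. We study coherent profiles of such strategies: those that determine a unique outcome, and still do so after any coalition switches to fixed actions. Suppose that players can attach a payoff-irrelevant message to their actions, and that a player who conditions gets her worst payoff if no unique outcome results. We prove that, with $2n-1$ messages, the outcomes of the coherent strong equilibria of any $n$-person game are exactly its $\alpha$-core. Some games require $n/2$ messages. Without messages, we characterize the outcomes of coherent Nash equilibria, and we support the $\alpha$-core of the mixed extension of a finite game up to arbitrarily small gains from deviation.
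\end{abstract}

\section{Introduction}\label{sec:intro}

Many commitments refer to what other people do. When all parties make commitments of this kind at once, the commitments form a system of equations, which may have no solution or several. \citet{bastianello2021} model this situation by letting each player $i$ choose a \textit{conditional strategy} $s_i:A_{-i}\to A_i$. A profile that fails to single out an action profile is a \textit{disagreement}, and in their benchmark model it gives everyone the worst payoff.

For two players they obtain a folk theorem. For four or more players they observe that \textit{every} action profile is an equilibrium outcome. The reason is that the other players can answer a deviation with commitments that contradict one another. A player then cannot even secure her maximin payoff by announcing a fixed action. This leaves open what conditional strategies can achieve in $n$-person games when the answer to such an announcement has to be an actual play of the game.

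An example shows that the question is not empty. Three neighbors live around a garden. Each may pay one unit for its upkeep, and each unit paid is worth $2/3$ to each of them. Compare two commitments.
\begin{itemize}
	\item ``I pay \textit{if and only if both of you pay}.''
	\item ``I pay \textit{unless my left neighbor does not pay and my right neighbor does}.''
\end{itemize}
If all three make the first commitment, there are two solutions: everyone pays, or no one does. If all three make the second, the only solution is that everyone pays. Moreover, if some neighbors replace the second commitment by fixed actions, the remaining commitments still have exactly one solution. In particular, if one neighbor refuses outright, exactly one other stops paying, so the refusal saves $1$ and costs $4/3$. We call a profile \textit{coherent} if it has a unique solution and keeps this property whenever some players switch to fixed actions.

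The obstacle to coherence is that a player who sees only actions cannot tell a deviation from a punishment. If $j$'s action is the punishment for $i$'s action and $i$'s action is the punishment for $j$'s, then the two justify each other. Theorem~\ref{thm:folk} shows that, for unilateral deviations, this is the only obstacle. It characterizes the outcomes of coherent equilibria for any number of players. It also implies that the full maximin folk theorem holds in finite games once each player can attach one payoff-irrelevant bit to her action.

Coalitions are harder to handle, since some of their members can pose as punishers of the others. Our main result, Theorem~\ref{thm:core}, is that $2n-1$ payoff-irrelevant messages overcome this difficulty in every $n$-person game. With that many messages, the outcomes of coherent strong conditional equilibria are exactly the $\alpha$-core of \citet{aumann1961}. The result rests on Theorem~\ref{thm:plans}, which says that \textit{any} plan of responses to the deviations of all coalitions can be carried out by a coherent profile. Together with a theorem of \citet{scarf1971}, it gives existence of a strong equilibrium, with messages, in every continuous quasi-concave game on compact convex Euclidean action sets. Theorem~\ref{thm:lower} shows that fewer than $n/2$ messages do not always suffice. The number of bits per player needed to support the $\alpha$-core coherently in all $n$-person games therefore lies between $\log_2 n-1$ and $\log_2 n+1$.

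Disagreements cannot be ruled out after all conditional deviations, because two deviators can contradict each other whatever the rest do. Some assumption on disagreement payoffs thus remains necessary. We need only that a disagreement is a worst outcome for those who condition. If, in addition, fixed actions are always honored and payoffs are positive, then with $2n-1$ messages the $\alpha$-core is the set of outcomes of \textit{all} strong conditional equilibria, coherent or not (Theorem~\ref{thm:general}). Finally, when players condition on mixed strategies, messages can be dropped. The support is then exact for strict $\alpha$-core profiles and approximate for the others (Theorem~\ref{thm:mixed}).

\subsection{A brief review of related work}\label{sec:literature}

The closest papers are \citet{bastianello2021} and \citet{gudmundsson2025}. The former introduces strong conditional equilibrium, following \citet{aumann1959}, and gives existence results for two-person games and for games in which two players attain their highest payoffs at a common profile. The latter studies conditional strategies under the name of reaction functions. It proves that every outcome is supportable with four or more players, or with three players who have at least three actions each, by profiles under which deviations destroy all fixed points. It also notes that an acyclic dependence among the strategies ensures a unique fixed point. The general existence theorems of both papers use acyclic profiles. These are coherent, but they cannot make all three neighbors pay.

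On ordered action sets, one can instead restrict the players to monotone commitments and select the largest solution. \citet{heitzig2025} implements the core of a class of public good games in strong equilibrium in this way. Our Theorem~\ref{thm:core} uses messages and a disagreement penalty, but it needs no order on actions and no monotonicity of payoffs.

In \citet{tennenholtz2004} and \citet{kalai2010}, commitments depend on the others' programs or devices. In \citet{monderer2009}, coalitions are deterred by a mediator who knows which players have left it. In these constructions the deviators are identified directly, and the punishment does not depend on the actions they take. \citet{cooper2025} study programs that only simulate one another, and they too meet the problem of deciding who defected first.

Coherence itself is a known property in other fields. Coherent profiles are the uniquely solvable causal models of \citet{galles1998} and \citet{halpern2000}, and the necessity part of Theorem~\ref{thm:folk} is an instance of their reversibility axiom. With two actions per player they are the unique sink orientations of \citet{szabo2001}. The sufficiency part of Theorem~\ref{thm:folk} adapts the technique of reorienting subcubes from that literature \citep{schurr2004}. The second commitment of the neighbors is, up to relabeling, the three-party process without causal order in \citet{baumeler2016}. Our use of finitely many messages to record who responds to whom is in the spirit of the bounded time-stamps of \citet{israeli1993}.

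Section~\ref{sec:definition} contains the definitions. Section~\ref{sec:folk} treats unilateral deviations and Section~\ref{sec:strong} treats coalitions. Section~\ref{sec:general} varies the disagreement payoffs, and Section~\ref{sec:mixed} turns to mixed strategies.

\section{Definition of coherent conditional strategies}\label{sec:definition}

Let $G=(A_i,u_i)_{i\in N}$ be a game with players $N=\{1,\dots,n\}$, $n\geq 2$, nonempty action sets $A_i$, and utility functions $u_i:A\to\mathbb{R}_+$, where $A=\prod_{i\in N}A_i$. Action sets may be infinite unless we say otherwise. For $C\subseteq N$ we write $A_C=\prod_{i\in C}A_i$ and $A_{-C}=A_{N\setminus C}$. A \textit{coalition} is a nonempty subset of $N$.

Let $s=(s_i)_{i\in N}$ be a profile of conditional strategies $s_i:A_{-i}\to A_i$. Player $i$ \textit{complies} at $a\in A$ if $s_i(a_{-i})=a_i$. The set of \textit{violators} at $a$ is
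\[
V_s(a)=\{i\in N \mid s_i(a_{-i})\neq a_i\},
\]
and $a$ is a fixed point of $s$ if $V_s(a)=\emptyset$. We call $s$ an \textit{agreement} if it has exactly one fixed point $a$. In that case $s$ \textit{supports} $a$, and $U_i(s)=u_i(a)$. Otherwise $s$ is a \textit{disagreement} and, except in Section~\ref{sec:general}, $U_i(s)=0$.\footnote{For pure strategies, \citet{bastianello2021} also count as an agreement a profile with several fixed points, one of which Pareto dominates the others. Lemma~\ref{lem:criterion} holds under that convention with the same proof, so the coherent equilibria are the same.}

A deviation $s'_C$ of a coalition $C$ is \textit{profitable} if $U_i(s'_C,s_{-C})>U_i(s)$ for all $i\in C$. Following \citet{bastianello2021}, $s$ is a \textit{conditional strategy equilibrium} if no single player has a profitable deviation, and a \textit{strong conditional equilibrium} if no coalition has one.

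\begin{definition}
	A profile $s$ is coherent if for every $C\subseteq N$, including $C=\emptyset$, and every $a_C\in A_C$, there is exactly one $a\in A$ that extends $a_C$ and satisfies $V_s(a)\subseteq C$. We call $a$ the completion of $a_C$.
\end{definition}

Equivalently, $s$ is an agreement and remains one when any set of players switch to constant strategies. Coherence is a requirement on the equilibrium profile only. Deviators may use arbitrary conditional strategies.

\begin{lemma}\label{lem:criterion}
	Let $s$ be coherent and support $\bar a$. A coalition $C$ has a profitable deviation if and only if there is $a\in A$ with $V_s(a)\subseteq C$ and $u_i(a)>u_i(\bar a)$ for all $i\in C$.
\end{lemma}

\begin{proof}
	Given such an $a$, let the members of $C$ play the constants $a_C$. By coherence, $a$ is the only fixed point, so the deviation is profitable.

	Conversely, let $s'_C$ be profitable. If $(s'_C,s_{-C})$ were a disagreement, then by coherence some $i\in C$ would be using a non-constant strategy. She would receive $0\leq u_i(\bar a)$. So the profile is an agreement, and its fixed point has the stated properties.
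\end{proof}

For a finite nonempty set $M$ of \textit{messages}, let $G^M$ be the game with action sets $Z_i=A_i\times M$ in which the utility of player $i$ at $z=(a,m)\in Z=\prod_j Z_j$ is $u_i(a)$. A conditional strategy in $G^M$ specifies an action and a message as a function of the others' actions and messages. An agreement of $G^M$ \textit{supports} $\bar a\in A$ if its fixed point is $(\bar a,m)$ for some $m$.

\section{A folk theorem for $n$-person games}\label{sec:folk}

Fix $\bar a\in A$. A \textit{threat system} at $\bar a$ assigns to every player $i$ and every action $a_i\neq\bar a_i$ a profile $t^{i,a_i}\in A$ such that $t^{i,a_i}_i=a_i$ and $u_i(t^{i,a_i})\leq u_i(\bar a)$. The system is \textit{asymmetric} if there are no players $i\neq j$ and actions $a_i\neq\bar a_i$, $a_j\neq\bar a_j$ with
\begin{equation}\label{eq:mutual}
t^{i,a_i}_j=a_j\quad\text{and}\quad t^{j,a_j}_i=a_i.
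\end{equation}
In words, no two deviations are each other's punishment.

\begin{theorem}[$n$-player folk theorem]\label{thm:folk}
	An action profile $\bar a$ is supported by a coherent conditional strategy equilibrium of $G$ if and only if there is an asymmetric threat system at $\bar a$.
\end{theorem}

\begin{proof}
	First, let $s$ be a coherent equilibrium that supports $\bar a$, and let $t^{i,a_i}$ be the completion of $a_i$. This is a threat system by Lemma~\ref{lem:criterion}. Suppose that (\ref{eq:mutual}) holds. Then $t^{i,a_i}$ and $t^{j,a_j}$ are both completions of $(a_i,a_j)$, so they are equal. The set of violators at this profile is contained in $\{i\}\cap\{j\}=\emptyset$. The profile is therefore $\bar a$, which contradicts $a_i\neq\bar a_i$.

	Second, take an asymmetric threat system. For every $i$ and $a_i\neq\bar a_i$, define the \textit{box}
	\[
	Q(i,a_i)=\big\{y\in A \mid y_i=a_i,\text{ and } y_j\in\{\bar a_j,t^{i,a_i}_j\}\text{ for all }j\neq i\big\}.
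	\]
	The boxes are pairwise disjoint. This is clear for two boxes of the same player, and a common point of $Q(i,a_i)$ and $Q(j,a_j)$ with $i\neq j$ would give (\ref{eq:mutual}). We may thus define $T(y)=t^{i,a_i}$ if $y\in Q(i,a_i)$, and $T(y)=\bar a$ if $y$ lies in no box. Let
	\[
	s_j(y_{-j})=T_j(\bar a_j,y_{-j}).
	\]

	We claim that $j$ complies at $y$ if and only if one of the following holds:
	\begin{itemize}
		\item[(a)] $y$ lies in no box and $y_j=\bar a_j$;
		\item[(b)] $y$ lies in a box $Q(i,a_i)$ with $i\neq j$, and $y_j=t^{i,a_i}_j$.
	\end{itemize}
	Put $y'=(\bar a_j,y_{-j})$. Under (a) we have $y'=y$, and under (b) we have $y'\in Q(i,a_i)$. In both cases $j$ complies. Conversely, suppose that $j$ complies. If $y'$ lies in no box, then $y=y'$ and (a) holds. If $y'\in Q(i,a_i)$, then $i\neq j$ and $y_j=t^{i,a_i}_j$, so $y$ lies in the same box and (b) holds.

	Now fix $C\subseteq N$ and $y_C$, and put $y^0=(y_C,\bar a_{-C})$. Let $y$ extend $y_C$, with $V_s(y)\subseteq C$. If $y$ lies in no box, then $y=y^0$ by (a). If $y\in Q(i,a_i)$, then (b) gives $i\in C$ and $y_{-C}=t^{i,a_i}_{-C}$, and $y^0$ lies in the same box. In both cases
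	\[
	y=(y_C,T_{-C}(y^0)).
	\]
	Conversely, consider the profile given by this formula. If $y^0$ lies in no box, every $j\notin C$ satisfies (a) at it. If $y^0\in Q(i,a_i)$, then $i\in C$ and every $j\notin C$ satisfies (b) at it. Hence $s$ is coherent.

	Since $\bar a$ lies in no box, $s$ supports $\bar a$. The completion of $\bar a_i$ is $\bar a$, and the completion of $a_i\neq\bar a_i$ is $t^{i,a_i}$. By Lemma~\ref{lem:criterion}, $s$ is a conditional strategy equilibrium.
\end{proof}

The garden example is a case of the \textit{public good game}, in which $A_i=\{0,1\}$ and $u_i(a)=1-a_i+r\sum_{j}a_j$, with $1/n<r<1$. No acyclic profile supports full contribution in equilibrium, because some player's action then affects nobody else's.

\begin{corollary}[Public good]\label{cor:public}
	In the public good game, full contribution is supported by a coherent conditional strategy equilibrium if and only if $r\geq 1/\lceil n/2\rceil$.
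\end{corollary}

\begin{proof}
	Draw an arc from $i$ to $j\neq i$ if $t^{i,0}_j=0$. A player of out-degree $d$ is deterred if and only if $r(1+d)\geq1$. Asymmetry means that no two players are joined in both directions. Such a graph has at most $n(n-1)/2$ arcs, so some out-degree is at most $d^*=\lfloor (n-1)/2\rfloor$. All out-degrees equal $d^*$ if the players sit on a circle and each points to the next $d^*$ players. Finally, $1+d^*=\lceil n/2\rceil$.
\end{proof}

Thus coherence has a cost. For unilateral deviations, one bit removes it.

\begin{corollary}[One bit]\label{cor:bit}
	Let $G$ be finite and $M=\{0,1\}$. Then $\bar a$ is supported by a coherent conditional strategy equilibrium of $G^M$ if and only if $u_i(\bar a)\geq\max_{a_i}\min_{a_{-i}}u_i(a)$ for all $i$. In particular, $G^M$ has a Pareto optimal coherent conditional strategy equilibrium.
\end{corollary}

\begin{proof}
	For necessity, apply Lemma~\ref{lem:criterion} to the completion of a maximin action with any message. For sufficiency, we construct a threat system at $(\bar a,0)$. When $i$ plays $(a_i,m_i)\neq(\bar a_i,0)$, the others take actions that minimize $u_i(a_i,\cdot)$. Each $j>i$ sends $m_i$, and each $j<i$ sends $1-m_i$. For $i<j$, condition (\ref{eq:mutual}) would require $m_j=m_i$ and $m_i=1-m_j$. So the system is asymmetric, and Theorem~\ref{thm:folk} applies. For the last statement, take a Pareto optimal profile that weakly dominates a profile of maximin actions.
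\end{proof}

\section{Strong coalition-proofness and the $\alpha$-core}\label{sec:strong}

\begin{definition}
	A coalition $C$ blocks $\bar a\in A$ if there is $a_C\in A_C$ such that $u_i(a_C,a_{-C})>u_i(\bar a)$ for all $i\in C$ and all $a_{-C}\in A_{-C}$. The $\alpha$-core of $G$ is the set of action profiles that no coalition blocks.
\end{definition}

The $\alpha$-core presumes that, whichever coalition deviates, the remaining players learn both who its members are and what they play. A \textit{response plan} records how they use this knowledge. It is a family $\pi=(\pi^C)_{C\subseteq N}$ of maps $\pi^C:A_C\to A$ such that $\pi^C(a_C)$ extends $a_C$. In particular, $\pi^\emptyset$ is a single action profile and $\pi^N$ is the identity. No consistency between the maps is assumed.

To carry out a plan, the responding players will all send one message that no deviator has sent. The following classical fact lets them choose it so that it can be recognized afterwards.

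\begin{lemma}\label{lem:matching}
	Let $|M|\geq 2n-1$. To every $K\subseteq M$ with $|K|\leq n-1$ one can assign a message $\lambda(K)\in M\setminus K$ so that the map $K\mapsto K\cup\{\lambda(K)\}$ is injective.
\end{lemma}

\begin{proof}
	Fix $0\leq k\leq n-1$. Every $k$-subset of $M$ lies in $|M|-k\geq k+1$ subsets of size $k+1$, and each of these contains exactly $k+1$ subsets of size $k$. By counting inclusions, any $p$ distinct $k$-subsets have together at least $p$ supersets of size $k+1$. Hall's marriage theorem then assigns distinct supersets of size $k+1$ to the $k$-subsets. Do this for each $k$.
\end{proof}

\begin{theorem}[Response plans]\label{thm:plans}
	Let $|M|\geq 2n-1$ and let $\pi$ be a response plan. There is a coherent profile $s$ in $G^M$ such that, for every $z=(a,m)\in Z$,
	\[
	a=\pi^{V}(a_V),\qquad\text{where } V=V_s(z).
	\]
\end{theorem}

\begin{proof}
	A \textit{partial profile} is an element $z_E=(a_E,m_E)$ of $Z_E$ for some $E\subseteq N$. Let $K(z_E)=\{m_i\mid i\in E\}$ be the set of messages that occur in it. For a partial profile $z_C$, let $\rho(z_C)\in Z$ be the extension of $z_C$ in which every $j\notin C$ plays
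	\[
	\big(\pi^C_j(a_C),\ \lambda(K(z_C))\big).
	\]
	This is well defined, since $|K(z_C)|\leq n-1$ when $C\neq N$. A set $C\subseteq E$ \textit{explains} $z_E$ if $\rho(z_C)$ coincides with $z_E$ on $E$, where $z_C$ is the restriction of $z_E$. The set $E$ itself always explains $z_E$.

	\textit{Step 1: at most one proper subset of $E$ explains $z_E$.} Let $C\subsetneq E$ explain $z_E$, and put $K=K(z_C)$. All players in the nonempty set $E\setminus C$ send $\lambda(K)$, so $K(z_E)=K\cup\{\lambda(K)\}$. By Lemma~\ref{lem:matching}, $K$ is determined by $z_E$. Since $\lambda(K)\notin K$, so is $C=\{i\in E\mid m_i\in K\}$.

	\textit{Step 2: sources.} We define \textit{primitive} partial profiles by induction on $|E|$. The partial profile $z_E$ is primitive unless it is explained by some $C\subsetneq E$ for which $z_C$ is primitive. In particular, the empty partial profile is primitive.

	For every $z_E$ there is exactly one $C\subseteq E$ such that $C$ explains $z_E$ and $z_C$ is primitive. Indeed, if $z_E$ is primitive, then $E$ is such a set and no proper subset is. If $z_E$ is not primitive, then $E$ is not such a set, while some proper subset is, and that subset is unique by Step~1. We call $C$ the \textit{source} of $z_E$ and put $R(z_E)=\rho(z_C)$.

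	\textit{Step 3: $R(z_E)$ is the only profile in $Z$ that extends $z_E$ and whose source is contained in $E$.} Let $C$ be the source of $z_E$. Then $\rho(z_C)$ extends $z_E$. It is explained by $C$, and $z_C$ is primitive, so its source is $C\subseteq E$. Conversely, let $z\in Z$ extend $z_E$ and have source $C'\subseteq E$. Then $z=\rho(z_{C'})$, so $C'$ explains $z_E$. As $z_{C'}$ is primitive, Step~2 gives $C'=C$. Hence $z=R(z_E)$.

	\textit{Step 4: the strategies.} Define
	\[
	s_j(z_{-j})=R_j(z_{-j}).
	\]
	Player $j$ complies at $z$ if and only if $z=R(z_{-j})$. By Step~3 with $E=N\setminus\{j\}$, this happens if and only if $j$ is not in the source of $z$. Therefore $V_s(z)$ is the source of $z$, and Step~3 says precisely that $s$ is coherent. Finally, $V=V_s(z)$ explains $z$, so $z=\rho(z_V)$ and $a=\pi^V(a_V)$.
\end{proof}

\begin{remark}
	By Step~1, the successive proper explanations of $z_{-j}$ form a single chain, along which primitive and non-primitive partial profiles alternate. Although there are $2^n-1$ coalitions, player $j$ can therefore find her action by consulting the plan at most $n$ times.
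\end{remark}

We now state the main result.

\begin{theorem}[$\alpha$-core]\label{thm:core}
	Let $G$ be an $n$-person game and $|M|\geq 2n-1$. An action profile is supported by a coherent strong conditional equilibrium of $G^M$ if and only if it belongs to the $\alpha$-core of $G$.
\end{theorem}

\begin{proof}
	First, suppose that a coherent profile supports $\bar a$ and that $C$ blocks $\bar a$ by means of $a_C$. Take any messages $m_C$. All members of $C$ strictly prefer the completion of $(a_C,m_C)$ to $\bar a$. By Lemma~\ref{lem:criterion}, the profile is not a strong conditional equilibrium.

	Second, let $\bar a$ belong to the $\alpha$-core, and put $\pi^\emptyset=\bar a$. Since no coalition blocks $\bar a$, for every coalition $C$ and every $a_C$ we can choose an extension $\pi^C(a_C)$ of $a_C$ such that
	\begin{equation}\label{eq:deter}
	u_i(\pi^C(a_C))\leq u_i(\bar a)\quad\text{for some } i\in C.
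	\end{equation}
	Let $s$ be given by Theorem~\ref{thm:plans}. It is coherent and supports $\bar a$. Take a coalition $E$ and a profile $z=(a,m)$ with $V=V_s(z)\subseteq E$. If $V=\emptyset$, then $a=\bar a$ and nobody gains. Otherwise $a=\pi^V(a_V)$, and by (\ref{eq:deter}) some member of $V$, and hence of $E$, does not gain. By Lemma~\ref{lem:criterion}, $E$ has no profitable deviation.
\end{proof}

\begin{corollary}[$n$-player existence]\label{cor:scarf}
	Suppose that each $A_i$ is a compact convex subset of a Euclidean space, and that each $u_i$ is continuous and quasi-concave on $A$. If $|M|\geq2n-1$, then $G^M$ has a coherent strong conditional equilibrium.
\end{corollary}

This follows from Theorem~\ref{thm:core}, because the $\alpha$-core is nonempty under these assumptions on $A_i$ and $u_i$ \citep{scarf1971}.

In view of Corollary~\ref{cor:bit}, one may ask whether a fixed number of messages would do for coalitions too. The next theorem shows that the number must grow linearly with $n$.

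\begin{theorem}[Lower bound]\label{thm:lower}
	For every $n\geq3$ there are a finite $n$-person game $G$ and a profile $\bar a$ in its $\alpha$-core such that, if $|M|<n/2$, no coherent strong conditional equilibrium of $G^M$ supports $\bar a$.
\end{theorem}

\begin{proof}
	Let $q>n^n$ be a prime, and let each $A_i$ be the field of integers modulo $q$. Define
	\[
	W=\Big\{w\in A \;\Big|\; \sum_{i\in N}w_i=0\text{ and }\sum_{i\in N}i\,w_i=0\Big\}.
	\]
	Any two of the vectors $(1,i)$, $i\in N$, are linearly independent modulo $q$. Hence $|W|=q^{n-2}$, and distinct elements of $W$ differ in at least three coordinates.

	Suppose that $a$ differs from some $w\in W$ in exactly one coordinate $j$. Then $a\notin W$, and $w$ and $j$ are unique. In this case let $u_j(a)=1$ and $u_i(a)=2$ for all $i\neq j$. At every other profile, let all players receive $1$. Let $\bar a=0\in W$.

	We first show that $\bar a$ is in the $\alpha$-core. Suppose that $C$ blocks it by means of $a_C$, and take any extension $a$ of $a_C$. All members of $C$ receive $2$ at $a$, so $a$ differs from some $w\in W$ only in a coordinate $j\notin C$. Then $w$ also extends $a_C$ and gives everyone $1$, a contradiction.

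	Now let $L=|M|<n/2$, and suppose that a coherent strong conditional equilibrium $s$ supports $\bar a$. Fix $w\in W$. For every $j$ and every $m_{-j}$, the action prescribed by $s_j(w_{-j},m_{-j})$ must be $w_j$. Otherwise the players in $N\setminus\{j\}$ would all obtain $2$ by playing the constants $(w_{-j},m_{-j})$. So each player complies at exactly $L^{n-1}$ of the $L^n$ profiles $(w,m)$, and the average number of complying players at these profiles is $n/L>2$. We can thus choose a profile $z^w=(w,m^w)$ and a set $P^w$ of three players who comply at it.

	The profile $z^w$ is the completion of its restriction to $N\setminus P^w$. Hence $w$ is determined by $P^w$ and this restriction. Counting the possibilities gives
	\[
	q^{n-2}=|W|\leq\binom{n}{3}(qL)^{n-3}.
	\]
	It follows that $q\leq\binom n3L^{n-3}\leq n^n$, a contradiction.
\end{proof}

\section{Extension to general disagreement payoffs}\label{sec:general}

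As in \citet[Section~5]{bastianello2021}, let player $i$ now receive an arbitrary payoff $f_i(s)\in\mathbb{R}$ at a disagreement $s$. So far we have taken $f=0$. Consider two conditions, each imposed at every disagreement $s$.
\begin{itemize}
	\item[(F1)] If $s_i$ is not constant, then $f_i(s)\leq0$.
	\item[(F2)] If $s_i$ is constant, then $f_i(s)$ is at least the utility of $i$ at some action profile in which every player with a constant strategy plays that constant.
\end{itemize}
Under (F1), a player conditions at her own risk. Under (F2), nobody can be prevented from taking a fixed action. For example, suppose that payoffs are bounded. Both conditions hold if, in a disagreement, the players with non-constant strategies take default actions and forfeit a large deposit, while the others play their constants.

The first part of the next theorem shows that coherence is exactly what makes a strong equilibrium independent of $f$ within (F1). The second part involves no refinement of the equilibrium concept.

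\begin{theorem}[Implementation]\label{thm:general}
	(i) In any game, an agreement is a strong conditional equilibrium for every $f$ satisfying (F1) if and only if it is a coherent strong conditional equilibrium for $f=0$.

	(ii) Let all utilities in $G$ be positive, let $|M|\geq2n-1$, and let $f$ satisfy (F1) and (F2) in $G^M$. Then every strong conditional equilibrium of $G^M$ is an agreement, and the action profiles that these equilibria support are exactly those in the $\alpha$-core of $G$.
\end{theorem}

\begin{proof}
	(i) The proof of Lemma~\ref{lem:criterion} uses the disagreement payoff only of a player whose strategy is not constant. The lemma therefore holds for every $f$ satisfying (F1), which proves sufficiency.

	For necessity, note that $f=0$ satisfies (F1), so only coherence has to be shown. If an agreement $s$ is not coherent, then some coalition $C$ produces a disagreement $s'$ by switching to constants. Put $f_i(s')=U_i(s)+1$ for $i\in C$, and let $f$ be zero otherwise. Then (F1) holds and the deviation is profitable.

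	(ii) Every profile in the $\alpha$-core is supported, by (i) and Theorem~\ref{thm:core}. Conversely, let $s$ be a strong conditional equilibrium. By (F2), if a coalition $C$ switches to constants with actions $a_C$, then each member receives at least her utility at some extension of $a_C$, whether or not an agreement results.

	If $s$ were a disagreement, some player would have a non-constant strategy and a payoff of at most $0$. Any constant strategy would give her a positive payoff. So $s$ is an agreement and supports some $\bar a$. If a coalition blocked $\bar a$ by means of $a_C$, then switching to constants with actions $a_C$ would be profitable. Hence $\bar a$ is in the $\alpha$-core.
\end{proof}

\begin{remark}
	Part (ii) fails for every rule that settles disagreements by a lottery over action profiles without a penalty. This includes the averaging rule of \citet{bastianello2021}.
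\end{remark}

To see this, take matching pennies with payoff $2$ for the winner and $1$ for the loser. All four action profiles are in the $\alpha$-core. Under such a rule, the game in conditional strategies is a two-person constant-sum game, whatever the set of messages. All its equilibria give the same payoffs, so they cannot support all four profiles.

\section{Coherence in the mixed extension}\label{sec:mixed}

In the conditional mixed extension of \citet{bastianello2021}, a strategy is a Borel function with finitely many values from the others' mixed strategies to one's own. We call such a function \textit{simple}. In this setting messages can be replaced by small changes of probabilities.

We work with a game $(X_i,u_i)_{i\in N}$ in which each $X_i$ is a compact metric space without isolated points and each $u_i:X\to\mathbb{R}_+$ is continuous. This covers the mixed extension $X_i=\Delta A_i$ of every finite game with at least two actions per player. For $\bar x\in X$, let
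\[
g(\bar x)=\max_{\emptyset\neq C\subsetneq N}\ \max_{x_C}\ \min_{x_{-C}}\ \min_{i\in C}\ \big[u_i(x_C,x_{-C})-u_i(\bar x)\big].
\]
All extrema are attained. Thus $\bar x$ is in the $\alpha$-core if and only if $N$ does not block it and $g(\bar x)\leq0$. If in addition $g(\bar x)<0$, we say that $\bar x$ is in the \textit{strict $\alpha$-core}.

For $\varepsilon\geq0$, a profile is a \textit{strong conditional $\varepsilon$-equilibrium} if no coalition has a deviation by which all its members gain more than $\varepsilon$. Lemma~\ref{lem:criterion} holds, with the same proof, for gains of more than $\varepsilon$. It does so whether or not deviations are required to be simple.

\begin{theorem}[No messages]\label{thm:mixed}
	Let each $X_i$ be a compact metric space without isolated points, and let each $u_i$ be continuous.

	(i) Every profile in the strict $\alpha$-core is supported by a coherent strong conditional equilibrium in simple strategies.

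	(ii) A profile is in the $\alpha$-core if and only if, for every $\varepsilon>0$, it is supported by a coherent strong conditional $\varepsilon$-equilibrium in simple strategies.
\end{theorem}

\begin{proof}
	Suppose that $C$ blocks $\bar x$ by means of $x_C$. By compactness, there is $\varepsilon>0$ such that all members of $C$ gain more than $\varepsilon$ at every extension of $x_C$. So no coherent strong conditional $\varepsilon$-equilibrium supports $\bar x$.

	It remains to construct a coherent strong conditional $\varepsilon$-equilibrium in simple strategies that supports $\bar x$, whenever $\bar x$ is in the $\alpha$-core, $\varepsilon\geq0$ and $\varepsilon>g(\bar x)$. The case $\varepsilon=0$ gives (i), and the case $\varepsilon>0$ completes (ii).

	First, we discretize. Choose $\delta>0$ such that no utility changes by more than $\varepsilon-g(\bar x)$ when every coordinate moves by at most $\delta$. Take a finite $\delta/2$-net of $X_i$ and assign each point to its nearest net point, breaking ties by a fixed order. This partitions $X_i$ into finitely many Borel \textit{cells} of diameter at most $\delta$. Each cell contains an open ball around its net point, and is therefore infinite. Let $Y_i$ be the set of cells of $X_i$.

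	We define a response plan $\pi$ on $\prod_iY_i$. Let $\pi^\emptyset$ be the profile of cells containing $\bar x$. For a coalition $C\neq N$ and cells $y_C$, pick $x_C$ in these cells. Then pick $x_{-C}$ and $i\in C$ such that $u_i(x)\leq u_i(\bar x)+g(\bar x)$, and let $\pi^C(y_C)$ be the profile of cells containing $x$. By the choice of $\delta$, this player $i\in C$ satisfies
	\begin{equation}\label{eq:cells}
	u_i(x')\leq u_i(\bar x)+\varepsilon\quad\text{for every $x'$ in the cells }\pi^C(y_C).
	\end{equation}
	Theorem~\ref{thm:plans} does not involve utilities. Applied to $\pi$ with $|M|=2n-1$, it gives a coherent profile $s$ on the sets $Z_i=Y_i\times M$. Let $\bar z=(\pi^\emptyset,\bar m)$ be its fixed point.

	Second, we encode the messages. Since cells are infinite, there is an injection $e_i:Z_i\to X_i$ with $e_i(y_i,m_i)\in y_i$ for all $(y_i,m_i)$ and with $e_i(\bar z_i)=\bar x_i$. Fix a message $m_i'\neq\bar m_i$, and define a Borel map $\kappa_i:X_i\to Z_i$ as follows. On the image of $e_i$, it is the inverse of $e_i$. It sends any other point to $(y_i,m_i')$, where $y_i$ is the cell of that point. Thus the first component of $\kappa_i(x_i)$ is always the cell of $x_i$, and $\kappa_i(x_i)=\bar z_i$ only if $x_i=\bar x_i$. Define the simple strategies
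	\[
	\sigma_i(x_{-i})=e_i\big(s_i(\kappa_{-i}(x_{-i}))\big).
	\]

	Third, we check coherence. If $j$ complies with $\sigma$ at $x$, then she complies with $s$ at $z=\kappa(x)$, and $x_j=e_j(z_j)$. So if $x$ extends $x_C$ and $V_\sigma(x)\subseteq C$, then $z$ is the completion of $\kappa_C(x_C)$ under $s$, and $x=(x_C,e_{-C}(z_{-C}))$. Conversely, the profile $x$ built in this way from that completion satisfies $\kappa(x)=z$, so all players outside $C$ comply with $\sigma$ at $x$. Hence $\sigma$ is coherent, and it supports $e(\bar z)=\bar x$.

	Finally, take a coalition $E$ and a profile $x$ with $V_\sigma(x)\subseteq E$. Then $V=V_s(\kappa(x))$ is contained in $E$. If $V=\emptyset$, then $\kappa(x)=\bar z$ and so $x=\bar x$. If $V=N$, then some player does not gain at $x$, because $N$ does not block $\bar x$. Otherwise, by Theorem~\ref{thm:plans}, the profile $y$ of cells containing $x$ equals $\pi^V(y_V)$, and by (\ref{eq:cells}) some member of $V$ gains at most $\varepsilon$. In every case some member of $E$ gains at most $\varepsilon$. By Lemma~\ref{lem:criterion}, $\sigma$ is a strong conditional $\varepsilon$-equilibrium.
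\end{proof}

As an illustration, consider the mixed extension of the public good game. Full contribution gives each player $rn$ and maximizes the sum of utilities. Suppose that a coalition of size $c<n$ contributes $b\in[0,c]$ in expectation and that the others contribute nothing. Its largest contributor receives at most $1-b/c+rb\leq\max\{1,rc\}<rn$. Full contribution is therefore in the strict $\alpha$-core. By Theorem~\ref{thm:mixed}, it is supported by a coherent strong conditional equilibrium without messages for every $r\in(1/n,1)$, including the values that Corollary~\ref{cor:public} excludes in pure strategies.

\begin{thebibliography}{99}

\bibitem[Aumann(1959)]{aumann1959}
Aumann, R.~J. (1959). Acceptable points in general cooperative $n$-person games. In \textit{Contributions to the Theory of Games IV}, pp.~287--324. Princeton University Press.

\bibitem[Aumann(1961)]{aumann1961}
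Aumann, R.~J. (1961). The core of a cooperative game without side payments. \textit{Transactions of the American Mathematical Society 98}, 539--552.

\bibitem[Bastianello and Ismail(2021)]{bastianello2021}
Bastianello, L. and M.~S. Ismail (2021). Conditional strategy equilibrium. arXiv:2103.06928.

\bibitem[Baumeler and Wolf(2016)]{baumeler2016}
Baumeler, \"A. and S.~Wolf (2016). The space of logically consistent classical processes without causal order. \textit{New Journal of Physics 18}, 013036.

\bibitem[Cooper et~al.(2025)]{cooper2025}
Cooper, E., C.~Oesterheld, and V.~Conitzer (2025). Characterising simulation-based program equilibria. In \textit{Proceedings of the AAAI Conference on Artificial Intelligence}. arXiv:2412.14570.

\bibitem[Galles and Pearl(1998)]{galles1998}
Galles, D. and J.~Pearl (1998). An axiomatic characterization of causal counterfactuals. \textit{Foundations of Science 3}, 151--182.

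\bibitem[Gudmundsson and Hougaard(2025)]{gudmundsson2025}
Gudmundsson, J. and J.~L. Hougaard (2025). Smart contracts and reaction-function games. arXiv:2506.14413, version of January 2026.

\bibitem[Halpern(2000)]{halpern2000}
Halpern, J.~Y. (2000). Axiomatizing causal reasoning. \textit{Journal of Artificial Intelligence Research 12}, 317--337.

\bibitem[Heitzig(2025)]{heitzig2025}
Heitzig, J. (2025). Provision of public goods via unilateral but mutually conditional commitments---mechanism, equilibria, and learning. \textit{Games 16}(6), 58.

\bibitem[Israeli and Li(1993)]{israeli1993}
Israeli, A. and M.~Li (1993). Bounded time-stamps. \textit{Distributed Computing 6}, 205--209.

\bibitem[Kalai et~al.(2010)]{kalai2010}
Kalai, A.~T., E.~Kalai, E.~Lehrer, and D.~Samet (2010). A commitment folk theorem. \textit{Games and Economic Behavior 69}, 127--137.

\bibitem[Monderer and Tennenholtz(2009)]{monderer2009}
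Monderer, D. and M.~Tennenholtz (2009). Strong mediated equilibrium. \textit{Artificial Intelligence 173}, 180--195.

\bibitem[Scarf(1971)]{scarf1971}
Scarf, H.~E. (1971). On the existence of a cooperative solution for a general class of $N$-person games. \textit{Journal of Economic Theory 3}, 169--181.

\bibitem[Schurr and Szab\'o(2004)]{schurr2004}
Schurr, I. and T.~Szab\'o (2004). Finding the sink takes some time: An almost quadratic lower bound for finding the sink of unique sink oriented cubes. \textit{Discrete \& Computational Geometry 31}, 627--642.

\bibitem[Szab\'o and Welzl(2001)]{szabo2001}
Szab\'o, T. and E.~Welzl (2001). Unique sink orientations of cubes. In \textit{Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science}, pp.~547--555.

\bibitem[Tennenholtz(2004)]{tennenholtz2004}
Tennenholtz, M. (2004). Program equilibrium. \textit{Games and Economic Behavior 49}, 363--373.

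\end{thebibliography}

\end{document}
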